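Claude

*Autonomous unpublished manuscript*

UDC 519.7

# A short proof of the finite convergence of NN learning on mistakes

*Norkin proved that the nearest neighbor classifier, trained on its mistakes, is corrected only finitely many times when the classes are disjoint compact sets in a metric space. He also bounded the number of corrections by the total size of ε′-nets for the classes. We derive both statements from one chain of inequalities, with no lemmas, no case distinctions, and no separate treatment of the classes. The same chain covers convex classes and gives a slightly smaller bound, which is attained.*

**Keywords:** *nearest neighbor method, learning on mistakes, finite convergence, mistake bound, ε-net.*

By Novikoff's theorem [1], a perceptron needs only finitely many corrections to learn bounded classes that are linearly separated with a positive margin. For the nearest neighbor (NN) method, the idea of storing only misclassified objects goes back to P.E. Hart [2]. E. Christiansen [3] bounded the size of Hart's memory for finite Euclidean samples by a reduction to the perceptron. V.I. Norkin [4, Theorem 1] proved finite convergence for arbitrary streams from disjoint compact classes in a metric space. His proof fixes a class, treats strict errors and ties separately, and follows a growing sequence of subnets of a net for that class.

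Shorter arguments are known for related algorithms. For the rule that stores every object, the use of covering numbers goes back to S.R. Kulkarni and S.E. Posner [5]. S. Dasgupta and G. So [6, Proposition 2] show that this rule makes finitely many mistakes on separated classes by introducing *mutually-labeling sets*. One lemma allows at most one mistake in such a set, and another shows that balls of radius less than a third of the margin are such sets [6, Lemmas 9, 10]. They also record that objects far from all their predecessors form a packing [6, § 6.1]. A. Flores-Velazco [7, Theorems 2, 3] treats a relative of Hart's rule on finite samples in doubling spaces. He shows that two nearby selected points have the same class, deduces that selected points are separated, and applies a packing estimate.

In this paper, we prove Norkin's theorem in full by assigning distinct net points to distinct mistakes. The pigeonhole idea belongs to the works above and to the classical comparison of packings and nets [8]. Our contribution is only a shorter deduction. The mistake bounds in [4, 6, 7] compare an object with a stored object *of its own class*. This restriction is unnecessary, because the nearest group is at least as close as every stored object, whatever its class.

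The learner keeps a group of representatives for each class and assigns each incoming object to the nearest group. If the answer is wrong or ambiguous, the object is stored in the group of its true class. The precise setting is as follows.

**Assumption 1.** The classes $C_1,\dots,C_N$, $N<\infty$, are nonempty, pairwise disjoint compact subsets of a metric space $(C,\operatorname{dist})$.

We write $\operatorname{dist}(x,A)=\inf_{a\in A}\operatorname{dist}(x,a)$. The classes are *$\varepsilon$-separated* if any two points of different classes are at distance at least $\varepsilon$. A set $M\subseteq C$ is an *$\varepsilon'$-net* for $A$ if every point of $A$ is at distance at most $\varepsilon'$ from some point of $M$.

**Algorithm 1** (NN learning on mistakes [4]).

*Step 0.* Choose nonempty groups $C_n^0\subseteq C_n$, $n=1,\dots,N$, and put $t=0$.

*Step 1.* Receive any object $c^t$ together with the index $n_t$ of its class, so that $c^t\in C_{n_t}$.

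*Step 2.* Find the set $v_t$ of all indices $n$ that minimize $\operatorname{dist}(c^t,C_n^t)$.

*Step 3.* If $v_t$ contains an index other than $n_t$, call the step $t$ *productive* and put $C_{n_t}^{t+1}=C_{n_t}^t\cup\{c^t\}$. Every group not enlarged in this way is carried over, $C_n^{t+1}=C_n^t$.

*Step 4.* Increase $t$ by one and return to Step 1.

**Theorem 1** (Norkin [4]). *Under Assumption 1, every run of Algorithm 1 has finitely many productive steps, so the groups are eventually constant. If the classes are $\varepsilon$-separated, $\varepsilon>0$, and $M_n$ is an $\varepsilon'$-net for $C_n$ with $\varepsilon'<\varepsilon/2$, then there are at most $|M_1|+\dots+|M_N|$ productive steps.*

*Remark 1.* As in [4], ties count as mistakes, and the initial groups may be infinite. In [4], the space is also assumed complete and the initial groups compact. We use neither condition.

*Remark 2.* The bound fails for $\varepsilon'=\varepsilon/2$. Take $C_1=\{o,x_0,\dots,x_k\}$ and $C_2=\{y\}$. Let $\operatorname{dist}(o,x_i)=1$, and let all other distances between distinct points be $\varepsilon=2$. Then $\{o\}$ and $\{y\}$ are $1$-nets. Starting from the groups $\{x_0\}$ and $\{y\}$, each of $x_1,\dots,x_k$ produces a tie, and $k$ is arbitrary.

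**Consequence 1.** *For finite nets, the bound of Theorem 1 can be lowered to $|M_1|+\dots+|M_N|-N$, and this value is attained in some examples.*

**Proof of Theorem 1.** Assign to each productive step $t$ a point of $M_1\cup\dots\cup M_N$ within distance $\varepsilon'$ of $c^t$. Suppose that two productive steps $s<t$ receive the same point. Taking $j\in v_t$ with $j\ne n_t$, we get

$$
\varepsilon\;\le\;\operatorname{dist}(c^t,C_j^t)\;\le\;\operatorname{dist}(c^t,c^s)\;\le\;2\varepsilon'. \tag{1}
$$

The first inequality holds because $C_j^t\subseteq C_j$. The second holds because $C_j^t$ is a nearest group and $c^s$ is already stored in some group. The third is the triangle inequality. Since (1) contradicts $\varepsilon'<\varepsilon/2$, the assignment is injective, which proves the bound.

Finitely many disjoint compact sets are $\varepsilon$-separated for some $\varepsilon>0$ and have finite $\varepsilon/3$-nets, so the bound also gives finite convergence. ∎

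**Proof of Consequence 1.** In each $M_n$, choose a point $b_n$ within distance $\varepsilon'$ of some $a_n\in C_n^0$. No productive step receives $b_n$, since otherwise (1) would hold with $a_n$ in place of $c^s$. Hence the assignment takes values in $\bigcup_n(M_n\setminus\{b_n\})$, which gives the smaller bound.

For equality, take finite classes with all distances between distinct points equal to $\varepsilon$, and put $M_n=C_n$. Start with one representative per class and present each remaining point once. If $N\ge2$, all these $\sum_n|M_n|-N$ steps are ties and are therefore productive. ∎

**The case of convex classes.**

**Assumption 2.** The classes $C_1,\dots,C_N$, $N<\infty$, are nonempty compact subsets of the Euclidean space $\mathbf R^l$ whose convex hulls $\operatorname{ch}C_n$ are pairwise disjoint.

**Algorithm 2** (the nearest convex hull version [4]). Run Algorithm 1 with $\operatorname{dist}(c^t,\operatorname{ch}C_n^t)$ in place of $\operatorname{dist}(c^t,C_n^t)$ in Step 2.

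**Theorem 2** (cf. [4, Theorem 2]). *Under Assumption 2, every run of Algorithm 2 has finitely many productive steps. If the hulls $\operatorname{ch}C_n$ are $\varepsilon$-separated, $\varepsilon>0$, and $M_n$ is an $\varepsilon'$-net for the class $C_n$ itself with $\varepsilon'<\varepsilon/2$, then there are at most $|M_1|+\dots+|M_N|$ productive steps.*

**Proof.** Use the same assignment, and write $\operatorname{ch}C_j^t$ for $C_j^t$ in (1). The first inequality holds because $\operatorname{ch}C_j^t\subseteq\operatorname{ch}C_j$. The second holds because $c^s$ lies in the hull of its group, and the third is unchanged. So the assignment is again injective. Convex hulls of compact sets in $\mathbf R^l$ are compact, so a suitable $\varepsilon>0$ exists, and the compact classes have finite $\varepsilon/3$-nets. ∎

Thus, both convergence theorems of [4], together with the net bound for every $\varepsilon'<\varepsilon/2$, follow from the chain (1). It uses class separation, the NN rule, and the triangle inequality once each.
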